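\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Coded Polynomial Aggregation Below the Intersection Threshold: A Feasibility Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded polynomial aggregation (CPA), a master uses $N$ workers to compute a weighted sum of $K$ evaluations of a degree-$d$ polynomial. Zhong, Kliewer and Ji showed that CPA can serve a prescribed family of non-straggler sets whenever their intersection reaches a certain threshold. In this paper, we determine when that threshold is necessary and what replaces it when it is not. We work in their model, with generic data points, complex evaluation points, and too few responses for individual decoding. If $N\le d(K-1)+1$, the threshold is necessary and sufficient for every pattern. If $N=d(K-1)+2$, a pattern is feasible exactly when each connected component of its straggler hypergraph obeys an explicit size bound, and the intersection may be empty. These two cases settle all systems with at most two stragglers. If $N\ge d(K-1)+3$, deciding feasibility is NP-hard, even one below the threshold. For every $N$, we also give an efficiently checkable sufficient condition that generalizes the threshold. It is necessary when the workers that may straggle have generic evaluation points.
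\end{abstract}

\section{Introduction}
A distributed computation can be held up by a few slow workers, known as \emph{stragglers}. Coded computing gives the workers redundant tasks so that the master can finish without them.

Polynomial codes \cite{poly} do this for matrix products, and Lagrange coded computing \cite{lcc} does it for polynomial evaluation. The latter recovers $K$ values of a degree-$d$ polynomial from any $d(K-1)+1$ responses. Gradient coding \cite{gc} and linearly separable computation \cite{ls} instead recover only linear combinations of the individual results.

Zhong, Kliewer and Ji introduced \emph{coded polynomial aggregation} (CPA) \cite{cpa}, which keeps the Lagrange encoder and chooses the evaluation points so that one weighted sum can be decoded from fewer responses. In \cite{src} they allowed stragglers, requiring recovery from each set in a given \emph{non-straggler pattern}. They expressed feasibility as a system of polynomial equations in the evaluation points. They then showed that this system is solvable when the number $I$ of workers common to all non-straggler sets is at least an explicit threshold $I^*$.

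This leaves open which patterns with $I<I^*$ are feasible. Corollary~1 of \cite{src} states that the threshold is generically necessary for patterns with many sets. Its proof discards a null set of evaluation points, however, and the solutions of the system may lie in that set. Moreover, the simulations in \cite{src} find feasible patterns below the threshold for some values of $N$ and none for others.

In this paper, we show that the answer depends on how the number $S$ of stragglers compares with the number $C$ of responses saved relative to individual decoding. For generic data points and arbitrary nonzero weights, we prove the following.
\begin{enumerate}
\item We characterize all feasible patterns when $S\le C+1$. The condition is $I\ge I^*$ for $S\le C$. For $S=C+1$ it is a bound on connected components, which allows $I=0$.
\item For $S>C$, apart from boundary cases, some feasible pattern has more sets than any pattern with $I\ge I^*$. Having many sets therefore does not make the threshold necessary.
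\item For all $S$ and $C$, we generalize $I\ge I^*$ to a sufficient condition on partitions of the pattern. It is necessary if the workers outside the intersection have generic evaluation points.
\item For all fixed $d$, $C$ and $S\ge C+2$, deciding feasibility is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, the first result thus covers exactly the parameters that admit a polynomial-time test.
\end{enumerate}

Several of our tools come from earlier work. We view a decoder as a quadrature rule and use Heine's determinant formula for orthogonal polynomials \cite{szego}; quadrature was applied to coded computing in \cite{fc}. The converse in the third result rests on the intersection formula of Brakensiek, Gopi and Makam \cite{bgm} for generic Reed--Solomon codes. The hardness proof uses von Staudt's encoding of multiplication by collinearities, as do hardness proofs for matroid representability \cite{kmm}. The planar problem that arises there is closely related to the liftability problem of \cite{cmm}.

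\section{Problem Formulation}
\subsection{CPA over a Non-Straggler Pattern}
We use the model of \cite{src}. Write $[N]=\{0,\dots,N-1\}$. The master holds complex matrices $\boldsymbol X_k$, $k\in[K]$, and wants $\boldsymbol Y=\sum_k w_kF(\boldsymbol X_k)$. The polynomial $F$ has degree $d\ge1$ and acts entrywise, and the weights $w_k\in\CC$ are fixed and nonzero.

\begin{definition}[Pattern]
A \emph{non-straggler pattern} is a family of $G\ge1$ distinct sets $\cN_g\subseteq[N]$, $g\in[G]$, each of size $M=N-S$. Its \emph{straggler sets} are $\cS_g=[N]\setminus\cN_g$. We put $\cI=\bigcap_g\cN_g$, $I=|\cI|$ and $\cU=[N]\setminus\cI$.
\end{definition}

A scheme is specified by distinct \emph{data points} $\alpha\in\CC^K$ and by \emph{evaluation points} $\beta\in\CC^N$. The vector $\beta$ must be \emph{valid}: its entries are distinct and none is a data point.

\subsubsection{Encoding}
Worker $n$ is given $E(\beta_n)$, where $E$ has degree less than $K$ and $E(\alpha_k)=\boldsymbol X_k$.

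\subsubsection{Computing}
Its response is $F(E(\beta_n))$.

\subsubsection{Decoding}
The master fits a polynomial $R$ of degree less than $M$ to the responses from $\cN_g$ and outputs $\sum_kw_kR(\alpha_k)$.

Throughout, we set
\[
D=d(K-1),\qquad C=D+1-M,
\]
and assume, as in \cite{src}, that $S\ge1$ and $2\le M\le D$. Thus $C\ge1$ and $N=D+1+S-C$.

Let $\Pi_k$ be the space of polynomials of degree less than $k$, and define
\[
\Lambda(f)=\sum_{k\in[K]}w_kf(\alpha_k).
\]
We write $f\perp V$ if $\Lambda(fh)=0$ for all $h\in V$. For a finite set $T\subset\CC$, let $P_T(z)=\prod_{t\in T}(z-t)$. Once evaluation points are chosen, we identify a set of workers with its set of points. By \cite[Theorem~1]{src}, a valid $\beta$ yields the output $\boldsymbol Y$ for all data and all $g$ if and only if
\begin{equation}\label{eq:orth}
P_{\cN_g}\perp\Pi_C\qquad\text{for all }g\in[G].
\end{equation}

\begin{definition}[Feasibility]
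A pattern is \emph{feasible at $\alpha$} if some valid $\beta$ satisfies \eqref{eq:orth}. It is \emph{feasible} if it is feasible at generic $\alpha$, that is, at every $\alpha$ outside some proper algebraic subset of $\CC^K$.
\end{definition}

By Chevalley's theorem, the set of $\alpha$ at which a pattern is feasible is constructible. A pattern that is not feasible is therefore infeasible at generic $\alpha$.

\subsection{Intersection Threshold Baseline}
Theorem~2 of \cite{src} states that a pattern is feasible if $I\ge I^*$, where
\begin{equation}\label{eq:Istar}
I^*=\max\{\lfloor D/2\rfloor+1,\ D-K+2\}.
\end{equation}
This equals $\lfloor(K-1)/2\rfloor+1$ for $d=1$ and $(d-1)(K-1)+1$ for $d\ge2$. The condition says that at most $N-I^*$ workers ever straggle. Our proofs do not rely on that theorem.

\section{Main Results}
\subsection{Necessary and Sufficient Conditions when $S\le C+1$}
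The \emph{straggler hypergraph} has vertex set $[N]$ and edges $\cS_g$, $g\in[G]$. Two workers lie in the same connected component if they are joined by a chain of overlapping straggler sets. Each worker in $\cI$ is a component by itself.

\begin{theorem}\label{th:main}
Consider any non-straggler pattern.
\begin{enumerate}
\item If $S\le C$, that is, $N\le D+1$, the pattern is feasible if and only if $I\ge I^*$.
\item If $S=C+1$, that is, $N=D+2$, the pattern is feasible if and only if every connected component of its straggler hypergraph has at most $N-I^*$ workers.
\end{enumerate}
For $d\ge2$, the same conditions characterize feasibility at every choice of distinct data points.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The baseline bounds the total number of unreliable workers by $N-I^*$. In the second case, this bound is needed only for each component separately, so all $N$ workers may be unreliable. Since $C\ge1$, the theorem covers every system with $S\le2$.

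Call a finite set $T\subset\CC\setminus\{\alpha_k:k\in[K]\}$ \emph{exact} if, on $\Pi_{D+1}$, the functional $\Lambda$ is a linear combination of the evaluations at points of $T$. Equivalently, $\Lambda$ vanishes on all multiples of $P_T$ in $\Pi_{D+1}$. Condition \eqref{eq:orth} says that every $\cN_g$ is exact, and adding points to an exact set keeps it exact. Achievability in Theorem~\ref{th:main} comes from the next lemma.

\begin{lemma}\label{le:blocks}
Partition $D+2$ workers into blocks of size at most $D+2-I^*$. For generic $\alpha$, and for all distinct data points if $d\ge2$, there are valid evaluation points for which the complement of every block is exact.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:blocks}.
\end{IEEEproof}

The idea is to start from replication. If each data point is shared by at least two workers from different blocks, then any one block can be lost. Such points are not valid, but we show that they can be moved apart without losing exactness.

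The lemma also has a consequence for larger $N$. Note that a pattern with $I\ge I^*$ has at most $\binom{N-I^*}{S}$ sets.

\begin{corollary}\label{co:many}
Let $M\ge I^*$, and exclude the case where $d=1$ and $K=2M$. If $S>C$, there is a feasible pattern with $I<I^*$ and $G=\binom{N-I^*}{S}+1$. Hence, under these assumptions, $I\ge I^*$ is necessary for all patterns if and only if $S\le C$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{A Sufficient Condition Based on Partitions}
Now let $S$ and $C$ be arbitrary. Define
\begin{equation}\label{eq:kappa}
\kappa=\min_{\mathcal P}\sum_{J\in\mathcal P}\Big(D+1-\Big|\bigcap_{g\in J}\cN_g\Big|\Big),
\end{equation}
where $\mathcal P$ ranges over the partitions of $[G]$. This number can be computed in polynomial time \cite[Theorems~1.15 and~1.21]{bgm}.

A \emph{placement} is a choice $b=(b_n)_{n\in\cU}$ of distinct points for the workers that may straggle. It \emph{extends at $\alpha$} if points for the workers in $\cI$ can be added to obtain a valid solution of \eqref{eq:orth}. Below, the exceptional set of data points may depend on the placement.

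\begin{theorem}\label{th:kappa}
Consider any non-straggler pattern. If
\begin{equation}\label{eq:cond}
\kappa\le\min\{I,K-1\},
\end{equation}
then every placement extends at generic $\alpha$, and so the pattern is feasible. If \eqref{eq:cond} fails, then a generic placement fails to extend at generic $\alpha$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:kappa}.
\end{IEEEproof}

\begin{remark}
The partition with one part gives $\kappa\le D+1-I$. By \eqref{eq:Istar}, the inequality $D+1-I\le\min\{I,K-1\}$ is equivalent to $I\ge I^*$, so Theorem~\ref{th:kappa} contains the baseline. The partition into singletons gives $\kappa\le GC$. For example, if $C=1$ and $d>S$, every pattern with $G\le K-1$ is feasible, because $I\ge N-GS\ge K-1$. This allows $S(K-1)$ unreliable workers, whereas the baseline allows $K+S-2$.
\end{remark}

The second assertion of Theorem~\ref{th:kappa} concerns generic placements only. Special placements can do better, as Theorem~\ref{th:main} shows.

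\subsection{Hardness when $S\ge C+2$}
\begin{theorem}\label{th:hard}
Fix $d\ge1$, $C\ge1$ and $S\ge C+2$, and fix any nonzero weights for each $K$. Given $K$ and a pattern on $N=d(K-1)+1+S-C$ workers, it is NP-hard to decide whether the pattern is feasible. This holds even for patterns with $I=I^*-1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hard}.
\end{IEEEproof}

Theorems~\ref{th:main} and~\ref{th:hard} together classify every triple $(d,S,C)$. Feasibility is decidable in polynomial time if $S\le C+1$ and is NP-hard otherwise.

\section{Examples}
\subsection{A Feasible Pattern with Empty Intersection}
Let $K=3$, $d=2$, $N=6$ and $S=2$, so that $C=1$ and $I^*=3$. Take as straggler sets all pairs inside $\{0,1,2\}$ and all pairs inside $\{3,4,5\}$. Then $I=0$, yet by Theorem~\ref{th:main} the pattern is feasible at all distinct data points.

For $\alpha=(-1,0,1)$ and $w=(1,1,1)$, give the two triples of workers the roots of the two cubics
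\[
z^3-z\pm(3z^2-2).
\]
These cubics are coprime and have discriminant $229$. Their values at the data points are $\pm(1,-2,1)$, so both are orthogonal to $\Pi_2$. Both triples are therefore exact, and every non-straggler set contains one of them.

Here $G=6$ and $L=N-S-I=4$, so the hypothesis $G\ge L+1$ of \cite[Corollary~1]{src} holds. The necessity asserted there is thus false if it is read as a statement about the existence of a scheme for generic data points.

\subsection{The Previously Simulated Parameters}
The simulations in \cite{src} use $K=5$ and $S=2$, so Theorem~\ref{th:main} applies to all their parameter values. For $C\ge2$, no pattern with $I<I^*$ is feasible, which agrees with the observations there. For $C=1$, the straggler pairs form a graph. The feasible patterns are those whose components have at most $3$ vertices when $(d,N)=(1,6)$, and at most $5$ vertices when $(d,N)=(2,10)$. In the latter case one scheme can tolerate $20$ different straggler pairs, compared with $10$ under the baseline.

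\appendices

\section{Preliminary Lemmas}
We first describe how to \emph{merge} data points. Among any three nonzero complex numbers, some two have a nonzero sum. By joining two groups at a time, we can therefore partition $[K]$, for any $2\le s\le K$, into $s$ groups whose total weights $\omega_j$ are all nonzero. Setting $\alpha_k=a_j$ for every $k$ in group $j$ turns $\Lambda$ into
\begin{equation}\label{eq:merged}
\Lambda(f)=\sum_{j\in[s]}\omega_jf(a_j).
\end{equation}

\begin{lemma}\label{le:heine}
Let $V\subset\CC[z]$ be a subspace of dimension $r\le K-1$ that contains a nonconstant polynomial, and let $Z\subset\CC$ be finite. For generic $\alpha$:
\begin{enumerate}
\item[(a)] no nonzero polynomial in $\Pi_r$ is orthogonal to $V$;
\item[(b)] there is a set $T$ of $r$ points, disjoint from $Z$ and from the data points, with $P_T\perp V$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
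Let $f_i$, $i\in[r]$, be a basis of $V$. Let $H(z)$ be the determinant whose first $r$ rows are $(\Lambda(f_iz^j))_{j\in[r+1]}$ and whose last row is $(z^j)_{j\in[r+1]}$. Then $H\perp V$, because $\Lambda(f_iH)$ is a determinant with two equal rows. The coefficient of $z^r$ in $H$ is $\det(\Lambda(f_iz^j))_{i,j\in[r]}$.

It suffices to show that none of the following polynomials in $\alpha$ vanishes identically: this coefficient, the discriminant of $H$ (if $r\ge2$), the values $H(\zeta)$ for $\zeta\in Z$, and the values $H(\alpha_k)$. Then (a) holds, and (b) holds with $T$ the set of roots of $H$.

The Cauchy--Binet formula gives the Heine-type identity
\begin{equation}\label{eq:heine}
H(z)=\sum_{|J|=r}\delta_J\prod_{k\in J}w_k(z-\alpha_k).
\end{equation}
Here $J\subseteq[K]$, and $\delta_J$ is the product of $\det(f_i(\alpha_k))_{i\in[r],k\in J}$ and the Vandermonde determinant of $(\alpha_k)_{k\in J}$. Since $H$ depends on $(\alpha,w)$ only through $\Lambda$, after merging the same identity holds with $(a,\omega)$ in place of $(\alpha,w)$. For generic $a$, every $\delta_J$ is then nonzero, because the $f_i$ are linearly independent.

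Merge to $r+1$ generic points. Exactly one term of \eqref{eq:heine} is nonzero at $z=a_j$. Hence $H(\alpha_k)\not\equiv0$ for each $k$.

If $r\ge2$, merge to $r$ generic points. Then $H$ is a nonzero multiple of $\prod_j(z-a_j)$, which settles the remaining polynomials. If $r=1$, then $f_0$ is nonconstant. The leading coefficient $\sum_kw_kf_0(\alpha_k)$ and the value $H(\zeta)=\sum_kw_k(\zeta-\alpha_k)f_0(\alpha_k)$ are then nonconstant in $\alpha_0$.
\end{IEEEproof}

We use two standard facts about evaluations on $\Pi_k$. Evaluations at $k$ or fewer distinct points are linearly independent. For a set $T$ with $|T|>k$, the linear relations among the evaluations are exactly
\begin{equation}\label{eq:dual}
\sum_{t\in T}\frac{p(t)}{P_T'(t)}f(t)=0\quad(f\in\Pi_k),\qquad p\in\Pi_{|T|-k}.
\end{equation}
This is the usual description of the dual of a Reed--Solomon code. Define
\begin{equation}\label{eq:Phi}
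\Phi_n(\alpha,\beta)=\Lambda\Big(\prod_{n'\ne n}(z-\beta_{n'})\Big),\qquad n\in[N].
\end{equation}
Parts (a) and (b) of the next lemma are familiar from Sylvester's theory of binary forms \cite{ik}, and (b) is also the converse in \cite[Theorem~2(1)]{src}. We include the short proofs.

\begin{lemma}\label{le:exact}
\begin{enumerate}
\item[(a)] If a family of exact sets has a union of size at most $D+1$, then its intersection is exact.
\item[(b)] For generic $\alpha$, and for all distinct data points if $d\ge2$, every exact set has at least $I^*$ points.
\item[(c)] Let $N\ge D+2$, let $\beta$ be valid, and let $\cB\subseteq[N]$. Then $[N]\setminus\cB$ is exact if and only if some $p\in\Pi_{N-D-1}$ satisfies $\Phi_n=p(\beta_n)$ for all $n\in\cB$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By independence, $\Lambda$ has a unique representation by evaluations on the union. Its support lies in every set of the family.

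(b) Let $T$ be exact. There is a nontrivial relation among the evaluations at $T$ and at the $K$ data points, so $|T|+K\ge D+2$. This is the claim for $d\ge2$. For $d=1$ we have $2\le I^*\le K-1$ and $2(I^*-1)\le D$. If $|T|<I^*$, then $P_T\perp\Pi_{I^*}$, which Lemma~\ref{le:heine}(a) excludes for generic $\alpha$.

(c) Put $P=P_{[N]}$. Lagrange interpolation gives $\Lambda(f)=\sum_n\Phi_nf(\beta_n)/P'(\beta_n)$ on $\Pi_{D+1}$. By \eqref{eq:dual}, the representations of $\Lambda$ are exactly those with coefficients $(\Phi_n-p(\beta_n))/P'(\beta_n)$, where $p\in\Pi_{N-D-1}$. The set $[N]\setminus\cB$ is exact precisely when one of these coefficient vectors vanishes on $\cB$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{le:blocks}}\label{app:blocks}
Here $N=D+2$. By Lemma~\ref{le:exact}(c), we need a valid $\beta$ for which $\Phi_n$ is constant on each block.

\emph{Step 1: perturbing a replication scheme.}
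Let $\Lambda$ have the form \eqref{eq:merged}, with $s$ distinct points and nonzero weights. Assume that $N\ge2s$ and that all blocks have size at most $s$. We claim that there is a $\beta$, with distinct entries different from all $a_j$, at which $\Phi$ is constant on each block and $\partial\Phi/\partial\beta$ is invertible.

Number the workers so that each block is an interval, and form the clusters $\cK_j=\{n:n\equiv j\pmod s\}$. Each cluster has size $m_j\ge2$, and its members lie in different blocks. Choose nonzero numbers $\tau_n$ that are equal within a block and differ between blocks. Let $h$ be a positive common multiple of the numbers $m_j-1$, put $h_j=h/(m_j-1)$, and substitute
\begin{equation}\label{eq:sub}
\beta_n=a_j-\varepsilon^{h_j}\xi_n,\qquad n\in\cK_j.
\end{equation}

Fix $n\in\cK_j$ and consider $\Phi_n=\sum_l\omega_l\prod_{n'\ne n}(a_l-\beta_{n'})$. The term $l=j$ is divisible by $\varepsilon^{h_j(m_j-1)}=\varepsilon^h$. A term $l\ne j$ is divisible by $\varepsilon^{h_lm_l}=\varepsilon^{h+h_l}$. Hence $\Psi_n(\varepsilon,\xi)=\varepsilon^{-h}\Phi_n$ is a polynomial, and
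\[
\Psi_n(0,\xi)=c_j\prod_{n'\in\cK_j\setminus\{n\}}\xi_{n'},
\]
where $c_j=\omega_j\prod_{l\ne j}(a_j-a_l)^{m_l}\ne0$.

Choose $\rho_j$ with $c_j\rho_j^{m_j-1}=\prod_{n\in\cK_j}\tau_n$, and put $\xi_n^0=\rho_j/\tau_n$ for $n\in\cK_j$. Then $\Psi(0,\xi^0)=\tau$. The numbers $\xi^0_n$ are nonzero and are distinct within each cluster.

At $(0,\xi^0)$, the matrix with entries $(\xi_{n'}/\Psi_n)\,\partial\Psi_n/\partial\xi_{n'}$ is block diagonal with respect to the clusters. Its part for $\cK_j$ has zeros on the diagonal and ones elsewhere. This part has eigenvalues $m_j-1$ and $-1$, so it is invertible.

The implicit function theorem now gives $\xi(\varepsilon)\to\xi^0$ with $\Psi(\varepsilon,\xi(\varepsilon))=\tau$. For small $\varepsilon\ne0$, the points \eqref{eq:sub} are distinct and differ from all $a_j$, and $\Phi=\varepsilon^h\tau$ is constant on each block. The matrix $\partial\Phi/\partial\beta$ is invertible because it is obtained from $\partial\Psi/\partial\xi$ by nonzero rescaling of columns. This proves the claim.

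\emph{Step 2: $d\ge2$.}
We have $N=d(K-1)+2\ge2K$ and $N-I^*=K$. Step~1 applies with $s=K$, $a=\alpha$ and $\omega=w$, for any distinct data points.

\emph{Step 3: $d=1$, with no block larger than $N/2$.}
Now $N=K+1\ge4$. Put $s=\lfloor N/2\rfloor$, so that $2\le s\le K$. Merge to $s$ distinct points, call the resulting vector $\alpha^0\in\CC^K$, and apply Step~1.

The map $\Phi$ is polynomial in $(\alpha,\beta)$, and its Jacobian in $\beta$ is invertible at the solution found. For every $\alpha$ near $\alpha^0$, the implicit function theorem gives a nearby $\beta$ with the same value of $\Phi$. By continuity, this $\beta$ is valid. The set of $\alpha$ for which the lemma holds thus has nonempty interior. It is constructible, so it contains a nonempty Zariski-open set.

\emph{Step 4: $d=1$, with a block larger than $N/2$.}
Since $N-I^*=\lceil N/2\rceil$, we have $N=2s+1$ with $s\ge2$, and some block $\cB$ has size $s+1$. Also $D=K-1=2s-1$ and $I^*=s$. The complement of any other block contains $\cB$. It therefore suffices to find disjoint exact sets of sizes $s$ and $s+1$, and to assign them to $[N]\setminus\cB$ and $\cB$.

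Let $\alpha$ be generic and $Z=\{0,1\}$. Lemma~\ref{le:heine}(b) with $V=\Pi_s$ gives an exact set $T$ of size $s$ that avoids $Z$. With $V=z(z-1)\Pi_{s-1}$, it gives $s-1$ points which, together with $Z$, form an exact set $T'$ of size $s+1$. If $T$ and $T'$ met, their union would have at most $2s=D+1$ points. By Lemma~\ref{le:exact}(a), the set $T\cap T'\subseteq T'\setminus Z$ would then be exact. It has fewer than $s=I^*$ points, contradicting Lemma~\ref{le:exact}(b). \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{co:many}}\label{app:main}
Take $\alpha$ generic if $d=1$, and take any distinct data points if $d\ge2$.

\emph{Theorem~\ref{th:main}, case $N\le D+1$.}
If every $\cN_g$ is exact, then $\cI$ is exact by Lemma~\ref{le:exact}(a), and $I\ge I^*$ by Lemma~\ref{le:exact}(b). Conversely, apply Lemma~\ref{le:blocks} with one block of size $D+2-I^*$ and all other blocks singletons. This yields an exact set of $I^*$ points. If $I\ge I^*$, assign these points to workers in $\cI$ and complete $\beta$ to any valid vector. Every $\cN_g$ is then exact.

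\emph{Theorem~\ref{th:main}, case $N=D+2$.}
Suppose that every $\cN_g$ is exact. By Lemma~\ref{le:exact}(c), $\Phi$ is constant on each $\cS_g$, and hence on each connected component $\cB$. The same statement then shows that $[N]\setminus\cB$ is exact, so $|\cB|\le N-I^*$ by Lemma~\ref{le:exact}(b). Conversely, if all components obey this bound, apply Lemma~\ref{le:blocks} with the components as blocks. Each $\cN_g$ contains the complement of a component and is therefore exact. \hfill$\blacksquare$

\emph{Corollary~\ref{co:many}.}
By \eqref{eq:Istar}, $2I^*\ge D+1$, with equality only if $d=1$ and $K=2I^*$. The assumptions thus give $M+I^*\ge D+2$. Since $S>C$, we also have $N\ge D+2$.

We can therefore choose disjoint blocks $\cB_1,\cB_2\subset[D+2]$ of sizes $D+2-I^*$ and $D+2-M$. Make the other workers of $[D+2]$ singletons, apply Lemma~\ref{le:blocks}, and complete $\beta$ to a valid vector. The sets $\mathcal T_i=[D+2]\setminus\cB_i$ are exact, with $|\mathcal T_1|=I^*$ and $|\mathcal T_2|=M$. Moreover $\mathcal T_1\not\subseteq\mathcal T_2$, because $\emptyset\ne\cB_2\subseteq\mathcal T_1$.

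The pattern consisting of $\mathcal T_2$ and all $M$-subsets of $[N]$ containing $\mathcal T_1$ is feasible. It has $\binom{N-I^*}{S}+1$ sets, which forces $I<I^*$. The last assertion follows from this and the first case of Theorem~\ref{th:main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:kappa}}\label{app:kappa}
As in \cite{src}, we factor $P_{\cI}$ out of each $P_{\cN_g}$. For a placement $b$, put
\[
Q_g(z)=\prod_{n\in\cN_g\setminus\cI}(z-b_n),\qquad V_b=\sum_{g\in[G]}Q_g\Pi_C.
\]
Then $V_b\subseteq\Pi_{D+1-I}$, and $V_b$ contains a polynomial of degree exactly $D-I$. Condition \eqref{eq:orth} is equivalent to $P_{\cI}\perp V_b$.

\begin{lemma}\label{le:extend}
Fix a placement $b$ and let $r=\dim V_b$. For generic $\alpha$, the placement extends if and only if $r\le\min\{I,K-1\}$.
\end{lemma}
\begin{IEEEproof}
Suppose that $r\le\min\{I,K-1\}$. Choose a set $W$ of $I-r$ points different from all $b_n$. The space $V=P_WV_b$ has dimension $r$ and contains a nonconstant polynomial. This is clear for $r\ge2$, and for $r=1$ it contains a polynomial of degree $D-1\ge1$. Apply Lemma~\ref{le:heine}(b) with $Z=W\cup\{b_n:n\in\cU\}$, and assign $W\cup T$ to $\cI$. Generic data points avoid $Z$, so the resulting $\beta$ is valid, and $P_{\cI}\perp V_b$.

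Suppose that $I<r\le K-1$. Then $D-I\ge1$, so Lemma~\ref{le:heine}(a) applies to $V_b$. It excludes $P_{\cI}\perp V_b$.

Finally, suppose that $r\ge K$. For generic $\alpha$, evaluation at the data points maps $V_b$ onto $\CC^K$. Then $P_{\cI}\perp V_b$ forces $w_kP_{\cI}(\alpha_k)=0$ for all $k$, which is impossible for a valid $\beta$.
\end{IEEEproof}

It remains to show that $\dim V_b\le\kappa$ for every $b$, with equality for generic $b$. Put $k=D+1-I$ and $A_g=\cN_g\setminus\cI$, so that $|A_g|=k-C$.

For nonempty $J\subseteq[G]$, every polynomial in $\sum_{g\in J}Q_g\Pi_C$ lies in $\Pi_k$ and vanishes on $\bigcap_{g\in J}A_g$. This space therefore has dimension at most
\[
k-\Big|\bigcap_{g\in J}A_g\Big|=D+1-\Big|\bigcap_{g\in J}\cN_g\Big|.
\]
Summing over the parts of a partition gives $\dim V_b\le\kappa$.

For equality, let $E_g\subseteq\CC^k$ be the span of the vectors $(1,b_n,\dots,b_n^{k-1})$, $n\in A_g$. It is the annihilator of $Q_g\Pi_C$ in the dual of $\Pi_k$, so $\dim V_b=k-\dim\bigcap_gE_g$. By \cite[Corollary~1.14 and Theorem~1.15]{bgm}, for generic points and any sets $A_g$ of size at most $k$,
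\[
\dim\bigcap_gE_g=\max_{\mathcal P}\Big(\sum_{J\in\mathcal P}\Big|\bigcap_{g\in J}A_g\Big|-(|\mathcal P|-1)k\Big),
\]
where $\mathcal P$ ranges over the partitions of $[G]$. (If $|\cU|<k$, append unused points before applying this result.) Subtracting from $k$ gives \eqref{eq:kappa}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}
Adding a worker that belongs to every straggler set increases $N$ and $S$ by one. It does not change the non-straggler sets, $C$, $I$, or feasibility. We may therefore assume that $S=C+2$, so that $N=D+3$.

A \emph{drawing} of a family of subsets of $\cU$ is an injective map from $\cU$ to the complex projective plane that sends each subset into a line but does not send all of $\cU$ into one line.

\begin{lemma}\label{le:draw}
Let $S=C+2$ and $I=I^*-1$, and let $K$ be odd if $d=1$. The pattern is feasible if and only if its straggler sets have a drawing.
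\end{lemma}
\begin{IEEEproof}
Suppose that the pattern is feasible, and take a valid solution at generic $\alpha$. The points $(\beta_n,\Phi_n)$, $n\in\cU$, have distinct first coordinates. By Lemma~\ref{le:exact}(c), those of each $\cS_g$ are collinear. If all of them were collinear, the same statement would make $\cI$ exact, contradicting Lemma~\ref{le:exact}(b). They thus form a drawing.

Conversely, put $u=|\cU|$, so that $D-I=u-3$. For $d\ge2$ we have $u-3=K-1\le I$. For $d=1$ we have $u-3=(K-1)/2=I$. In both cases $\min\{I,K-1\}=u-3$.

Given a drawing, choose affine coordinates in which its points $(b_n,y_n)$ are finite and the $b_n$ are distinct. For each $g$ there is $p_g\in\Pi_2$ with $y_n=p_g(b_n)$ on $\cS_g$. Define a functional on $\Pi_{u-2}$ by
\[
\mu(f)=\sum_{n\in\cU}\frac{y_nf(b_n)}{P_{\cU}'(b_n)}.
\]
By \eqref{eq:dual}, $\mu\ne0$ because the points are not all collinear, and $\mu$ is unchanged if each $y_n$ is replaced by $y_n-p_g(b_n)$. After this replacement, every term vanishes for $f\in Q_g\Pi_C$, since either $n\in\cS_g$ or $Q_g(b_n)=0$. Hence $V_b\subseteq\ker\mu$ and $\dim V_b\le u-3$. By Lemma~\ref{le:extend}, the pattern is feasible.
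\end{IEEEproof}

We now reduce from graph $3$-colorability, which is NP-complete \cite{gjs}. Let $\Gamma$ be a simple graph with at least one vertex.

\emph{Step 1: from colorings to equations.}
Introduce two variables $o,o'$, four variables $x_{v,0},\dots,x_{v,3}$ for each vertex $v$, and three variables $t_e,t_{e,v},t_{e,v'}$ for each edge $e=\{v,v'\}$. Impose
\begin{gather*}
x_{v,1}^2=x_{v,0}x_{v,2},\qquad x_{v,2}^2=x_{v,1}x_{v,3},\\
x_{v,3}\,o=x_{v,0}\,o',\qquad t_{e,v}\,x_{v,0}=t_e\,x_{v,1}\quad(v\in e).
\end{gather*}
Each equation has the form $\lambda_1\lambda_2=\lambda_3\lambda_4$, and no variable occurs on both sides. Call a complex solution \emph{proper} if the variables take pairwise distinct nonzero values.

In a proper solution, $\rho_v=x_{v,1}/x_{v,0}$ is one of the three cube roots of $o'/o$. Since $t_{e,v}=\rho_vt_e$, distinctness forces $\rho_v\ne\rho_{v'}$ on each edge. Thus $\Gamma$ is $3$-colorable.

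Conversely, given a $3$-coloring $\chi$, put $\rho_v=2\exp(2\pi\mathrm i\,\chi(v)/3)$. Set $o'=8o$, $x_{v,j}=\rho_v^jx_{v,0}$ and $t_{e,v}=\rho_vt_e$. For generic values of $o$, the $x_{v,0}$ and the $t_e$, this is a proper solution.

\emph{Step 2: from equations to drawings.}
Fix one equation $q_0$. Create elements $\mathsf p_0$ and $\mathsf p_\infty$, an element $\mathsf p_\lambda$ for each variable $\lambda$, and an element $\mathsf l_q$ for each equation $q\ne q_0$. Call these the \emph{base elements}. For each equation $q$, also create four \emph{corners} $\mathsf a_q,\mathsf b_q,\mathsf c_q,\mathsf d_q$. Form the following triples:
\begin{itemize}
\item $\{\mathsf p_0,\mathsf p_\infty,\mathsf x\}$ for every other base element $\mathsf x$;
\item $\{\mathsf a_{q_0},\mathsf a_q,\mathsf l_q\}$ for every $q\ne q_0$;
\item for each equation $q$, written as $\lambda_1\lambda_2=\lambda_3\lambda_4$,
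\begin{gather*}
\{\mathsf a_q,\mathsf b_q,\mathsf p_0\},\quad\{\mathsf c_q,\mathsf d_q,\mathsf p_\infty\},\\
\{\mathsf a_q,\mathsf c_q,\mathsf p_{\lambda_1}\},\quad\{\mathsf b_q,\mathsf d_q,\mathsf p_{\lambda_2}\},\\
\{\mathsf a_q,\mathsf d_q,\mathsf p_{\lambda_3}\},\quad\{\mathsf b_q,\mathsf c_q,\mathsf p_{\lambda_4}\}.
\end{gather*}
\end{itemize}
Pad each triple with $C-1$ new elements of its own. This gives a family of sets of size $C+2$, whose union we call $\cU$. We claim that it has a drawing if and only if the equations have a proper solution.

Consider a drawing. All base elements lie on the line $\ell$ through $\mathsf p_0$ and $\mathsf p_\infty$. If one corner of a triple lies on $\ell$, then so does the other, since the triple already has two distinct points on $\ell$. These triples connect all corners. So if one corner were on $\ell$, all corners and all padding elements would be on $\ell$, which a drawing does not allow. Hence no corner is on $\ell$.

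Take $\ell$ as the line at infinity, with $\mathsf p_0$ the horizontal direction and $\mathsf p_\infty$ the vertical one. Give each variable $\lambda$ the slope of the direction $\mathsf p_\lambda$. These values are distinct, finite and nonzero. After a translation, the corners of equation $q$ are
\begin{equation}\label{eq:corners}
\begin{aligned}
\mathsf a_q&=(\xi_1,0),&\mathsf b_q&=(\xi_2,0),\\
\mathsf c_q&=(0,\eta_1),&\mathsf d_q&=(0,\eta_2).
\end{aligned}
\end{equation}
All four parameters are nonzero, because the corners are distinct and the slopes $\lambda_1,\lambda_2$ are finite and nonzero. Therefore $\lambda_1\lambda_2=\eta_1\eta_2/(\xi_1\xi_2)=\lambda_3\lambda_4$, and the slopes form a proper solution.

Conversely, take a proper solution. Place $\mathsf p_0$, $\mathsf p_\infty$ and the $\mathsf p_\lambda$ at infinity with the corresponding slopes. For each equation, use \eqref{eq:corners} with
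\[
\xi_1=1,\quad\xi_2=\lambda_1/\lambda_4,\quad\eta_1=-\lambda_1,\quad\eta_2=-\lambda_3.
\]
The six required collinearities hold, and the four corners are distinct because $\lambda_1\notin\{\lambda_3,\lambda_4\}$. Translate each quadruple by its own generic vector, and let $\mathsf l_q$ be the direction from $\mathsf a_{q_0}$ to $\mathsf a_q$. All corners and base elements are then distinct. Placing the padding elements generically on their lines completes a drawing.

\emph{Step 3: from drawings to patterns.}
Let $u=|\cU|$, and note that $u\ge C+4$. Put $K=u-2$ if $d\ge2$, and $K=2u-5$ if $d=1$. In both cases $N=D+3=u+I^*-1$. Also $D\ge2(u-3)\ge2C+2$, so $2\le M\le D$.

Take as workers the elements of $\cU$ together with $I^*-1$ further workers, and take the sets of Step~2 as the straggler sets. This pattern has $I=I^*-1$ and is constructed in polynomial time. By Lemma~\ref{le:draw} and Steps~1 and~2, it is feasible if and only if $\Gamma$ is $3$-colorable. \hfill$\blacksquare$

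\end{document}
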